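# Worst-case volume growth and a $k$-bounded real lemma for Lurie systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear time-invariant (LTI) system of order $n$ in feedback with a dynamical system of gain at most one, and ask how unstable the loop can be when the small gain condition fails. Instability is measured by the sum of the positive real parts of the closed-loop eigenvalues. We show that its maximum over stable LTI feedbacks equals half the infimum, over weighted Euclidean metrics, of the sum of the positive eigenvalues of a Riccati matrix. This is the matrix that Ofir, Ovseevich and Margaliot use to establish $k$-contraction. The maximum is attained by a feedback of order at most $n-1$, and this order bound is sharp. Nonlinear time-varying feedbacks whose gain bound is certified by a uniformly quadratic differential storage function cannot expand volumes faster. We deduce a necessary and sufficient frequency-domain condition for solvability of the compound Riccati inequality, and explicit bounds in terms of the singular values of the transfer function. For a network of identical oscillators we find the worst case in closed form.

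**Keywords:** Contraction theory, bounded real lemma, compound matrices, topological entropy, Bode integral, all-pass systems.

## 1. Introduction

Consider the LTI system
$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^q$, and let $G(s):=C(sI-A)^{-1}B$. A memoryless feedback $u=\Phi(t,y)$ turns (1) into a Lurie system. If $\|\partial\Phi/\partial y\|\le1$, this system is contractive whenever the algebraic Riccati inequality (ARI)
$$
PA+A^TP+PBB^TP+C^TC\prec0 \tag{2}
$$
has a solution $P\succ0$. This test has an exact meaning. It succeeds if and only if the loop is stable for every stable LTI feedback with $H_\infty$ norm at most one (Zhou et al., 1996; see also Hinrichsen and Pritchard, 1986).

Systems with several equilibria call for the weaker property of $k$-contraction, that is, exponential decay of $k$-dimensional volumes (Muldowney, 1990; Wu et al., 2022). For time-invariant systems, the case $k=2$ forces bounded solutions to converge (Li and Muldowney, 1995). Volume estimates for Lurie systems go back to Smith (1986). Ofir et al. (2022, 2024) extended (2) to an inequality between compound matrices, called the $k$-ARI. It requires that, for some $Q\succ0$, the $k$ largest eigenvalues of
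$$
S(Q):=QAQ^{-1}+Q^{-1}A^TQ+QBB^TQ+Q^{-1}C^TCQ^{-1} \tag{3}
$$
have a negative sum. They proved that this implies $k$-contraction for every memoryless feedback with $\|\partial\Phi/\partial y\|\le1$.

Related sufficient conditions use indefinite Lyapunov matrices (Miranda-Villatoro et al., 2018; Cecilia et al., 2023) or frequency inequalities on exterior powers (Anikushin and Romanov, 2026). For a single given system, Kawan et al. (2021) and Matveev and Pogromsky (2026) characterize volume growth and decay by state-dependent metrics. Chesi (2012) studies worst-case volume growth of discrete-time linear systems under polytopic uncertainty. None of these works determines the worst case over all feedbacks of bounded gain, or characterizes solvability of the $k$-ARI.

Here, we ask: *how fast can a feedback of gain at most one, which may have its own dynamics, make volumes grow?* The small gain theorem only decides whether exponential growth is possible. We show that the rate, maximized over the dimension of the volume, is exactly
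$$
\tfrac12\inf_{Q\succ0}\ \sum_{i=1}^n\max\{0,\lambda_i(S(Q))\}.
$$
This holds for stable LTI feedbacks, and also for the nonlinear time-varying feedbacks of Definition 1. The upper bound is a completion of squares, as in Ofir et al. (2022). The main point is the converse, in which an optimal metric is converted into a worst-case feedback.

An exponentially weighted version of this formula yields a necessary and sufficient frequency-domain condition for solvability of the $k$-ARI. We also show that the search for $Q$ is geodesically convex. A link to the transfer function and computational tractability were both suggested as research directions by Ofir et al. (2024). Memory in the feedback is essential for our formula, and we do not claim that the $k$-ARI is always necessary for memoryless feedback. We do prove this when an optimal metric has a spectral gap.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\operatorname{spr}$ for the spectral radius, and $\log^+:=\max\{0,\log\}$. Singular values $\sigma_i$, and eigenvalues $\lambda_i$ of Hermitian matrices, are listed in decreasing order. An eigenvalue is called unstable if its real part is positive. The unstable subspace is the corresponding real spectral subspace.

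Section 2 collects the background. Section 3 states and proves the results, and Section 4 applies them to networks.

## 2. Preliminaries

### 2.1 Matrix compounds and the $k$-ARI

The multiplicative compound $M^{(k)}$ is the matrix of $k\times k$ minors of $M$, with $M^{(0)}:=1$. It satisfies $(MN)^{(k)}=M^{(k)}N^{(k)}$ and $\|M^{(k)}\|=\sigma_1(M)\cdots\sigma_k(M)$. For square $M$, the additive compound is $M^{[k]}:=\frac{d}{dt}(e^{tM})^{(k)}|_{t=0}$. The eigenvalues of $M^{(k)}$ and $M^{[k]}$ are, respectively, the products and the sums of $k$ eigenvalues of $M$.

Let $\Psi(t)$, with $\Psi(0)=I$, be the transition matrix of the variational equation along a solution of a differential equation. We call the equation *$k$-contractive* if $\|\Psi(t)^{(k)}\|\le c_0e^{-\eta t}$ for some $c_0,\eta>0$ independent of the solution.

The $k$-ARI asks for $\eta>0$ and $P=Q^2$, with $Q\succ0$, such that
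$$
\begin{aligned}
&P^{(k)}A^{[k]}+(A^{[k]})^TP^{(k)}+\eta P^{(k)}\\
&\quad+Q^{(k)}\big((QBB^TQ)^{[k]}+(Q^{-1}C^TCQ^{-1})^{[k]}\big)Q^{(k)}\preceq0 .
\end{aligned}\tag{4}
$$
Congruence with $(Q^{(k)})^{-1}$ turns this into $S(Q)^{[k]}\preceq-\eta I$. Define
$$
r_k(Q):=\tfrac12\sum_{i=1}^k\lambda_i(S(Q)),\qquad \rho_k:=\inf_{Q\succ0}r_k(Q).
$$
Then (4) is solvable if and only if $\rho_k<0$.

For invertible $T$, let $S(T)$ be the matrix $A+A^T+BB^T+C^TC$ formed for the realization $(TAT^{-1},TB,CT^{-1})$. This agrees with (3). If $T=OQ$ is the polar decomposition, then $S(T)=OS(Q)O^T$. Thus a function of the eigenvalues of $S$ may be minimized over $T$ instead of $Q$. A change of coordinates reduces any given $Q$ to $I$.

### 2.2 Positive parts and entropy

Write a Hermitian matrix as $S=S_+-S_-$, where $S_\pm\succeq0$ and $S_+S_-=0$. Since $\operatorname{tr}S_+-\operatorname{tr}(ZS)=\operatorname{tr}((I-Z)S_+)+\operatorname{tr}(ZS_-)$, we have
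$$
\operatorname{tr}S_+=\max_{0\preceq Z\preceq I}\operatorname{tr}(ZS), \tag{5}
$$
and the maximizers are characterized by $ZS_+=S_+$ and $ZS_-=0$. Also,
$$
\sum_{i=1}^k\lambda_i(S)=\min_{\tau\in\mathbb R}\big(\operatorname{tr}(S+\tau I)_+-k\tau\big), \tag{6}
$$
with the minimum attained at $\tau=-\lambda_k(S)$.

For a square matrix $M$, let $\operatorname{ent}(M)$ be the sum of the real parts of its unstable eigenvalues, counted with multiplicity. For real $M$, this is the topological entropy of $\dot w=Mw$ (Bowen, 1971). It is the largest growth rate of volumes of any dimension, since
$$
\operatorname{ent}(M)=\max_{j\ge0}\ \log\operatorname{spr}\big((e^{M})^{(j)}\big). \tag{7}
$$

### 2.3 Feedbacks with gain at most one

A feedback of order $\nu\ge0$ is a system
$$
\dot z=g(t,z,y),\qquad u=\Phi(t,z,y),\qquad z\in\mathbb R^\nu, \tag{8}
$$
where $g$, $\Phi$ and their derivatives with respect to $(z,y)$ are continuous. The customary minus sign is absorbed in $\Phi$.

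**Definition 1.** Fix $\beta\in\mathbb R$. The feedback (8) belongs to $\mathcal F_\beta$ if there is a $\kappa\ge1$ with the following property. Along every solution of (8) there is a $C^1$ symmetric matrix function $\Pi(t)$, with $\kappa^{-1}I\preceq\Pi(t)\preceq\kappa I$, such that all solutions of the variational equation satisfy
$$
\frac{d}{dt}(\delta z^T\Pi\,\delta z)+2\beta\,\delta z^T\Pi\,\delta z\le|\delta y|^2-|\delta u|^2 . \tag{9}
$$

Thus $\beta$ is a rate at which the feedback forgets its past. A memoryless feedback with $\|\partial\Phi/\partial y\|\le1$ belongs to every $\mathcal F_\beta$.

**Definition 2.** The class $\mathcal L_\beta$ consists of the real LTI feedbacks $\dot z=A_\Delta z+B_\Delta y$, $u=C_\Delta z+D_\Delta y$, of any order, such that $A_\Delta+\beta I$ is Hurwitz and the transfer function $\Delta$ satisfies $\|\Delta(s)\|\le1$ for $\operatorname{Re}s\ge-\beta$.

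The closed-loop matrix for such a feedback is
$$
A_{\rm cl}:=\begin{bmatrix}A+BD_\Delta C&BC_\Delta\\ B_\Delta C&A_\Delta\end{bmatrix}. \tag{10}
$$
We use the bounded real lemma in the following form (Anderson and Vongpanitlerd, 1973; Zhou et al., 1996). A feedback in $\mathcal L_\beta$ satisfies (9) with a constant $\Pi\succ0$ if either $\sup_{\operatorname{Re}s\ge-\beta}\|\Delta(s)\|<1$ or its realization is minimal.

## 3. Main results

Define the worst-case entropy $h$ and the Riccati bound $f_\beta$ by
$$
h(\beta):=\sup_{\Delta\in\mathcal L_\beta}\operatorname{ent}(A_{\rm cl}+\beta I),\qquad
f_\beta(Q):=\tfrac12\operatorname{tr}\big(S(Q)+2\beta I\big)_+ . \tag{11}
$$
The system (1) is not assumed to be stable or minimal.

**Theorem 1.** *Fix $\beta\in\mathbb R$.*

*(a) We have*
$$
h(\beta)=\inf_{Q\succ0}f_\beta(Q). \tag{12}
$$
*The infimum is attained if (1) is minimal.*

*(b) The supremum in (11) is attained by a feedback in $\mathcal L_\beta\cap\mathcal F_\beta$ of order at most $n-1$, for which $A_{\rm cl}+\beta I$ has at most $n$ unstable eigenvalues.*

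*(c) For every feedback in $\mathcal F_\beta$ and every $\varepsilon>0$ there is a $c_0$ such that, along every solution of the closed loop (1), (8),*
$$
\|\Psi(t)^{(j)}\|\le c_0\,e^{(h(\beta)-j\beta+\varepsilon)t},\qquad 1\le j\le n+\nu, \tag{13}
$$
*for all $t\ge0$ for which the solution exists.*

**Remark 1.** By (b) and (c), an LTI feedback is extremal among all the nonlinear time-varying feedbacks in $\mathcal F_\beta$. The extremal rate does not depend on having unbounded solutions. Let $A$ be Hurwitz and $\beta=0$, and pass $y$ through a componentwise $\tanh$ before it enters the extremal feedback. The new feedback is in $\mathcal F_0$, all solutions are bounded, and the linearization at the origin is unchanged.

The next result is the $k$-bounded real lemma.

**Theorem 2.** *Fix $k\in\{1,\dots,n\}$. Then*
$$
\rho_k=\inf_{\beta\in\mathbb R}\big(h(\beta)-k\beta\big), \tag{14}
$$
*and the following are equivalent.*

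*(i) The $k$-ARI (4) is solvable.*

*(ii) There is a $\beta>0$ such that $h(\beta)<k\beta$.*

*(iii) There is a $\beta>0$ such that every $\Delta\in\mathcal L_\beta$ satisfies*
$$
\operatorname{ent}(A+\beta I)+\tfrac12\operatorname{tr}(CBD_\Delta)+\frac1{2\pi}\int_{\mathbb R}\log\big|\det(I-G\Delta)(\mathrm i\omega-\beta)\big|\,d\omega<k\beta . \tag{15}
$$

**Remark 2.** If $\rho_1<0$, then $h(\beta)=0$ for small $\beta>0$, by (12). Thus for $k=1$ we recover the equivalence between (2) and robust stability with a uniform decay rate. For general $k$, closed-loop eigenvalues may cross the line $\operatorname{Re}s=-\beta$, provided that their distances from it add up to less than $k\beta$.

The feedback can be eliminated from (15) at the cost of constants that do not depend on $n$, $m$, $q$ or $k$. For $c\ge1$, let
$$
\ell_c(\beta):=\operatorname{ent}(A+\beta I)+\frac1{2\pi}\int_{\mathbb R}\sum_i\log^+\big(c\,\sigma_i(G(\mathrm i\omega-\beta))\big)\,d\omega .
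$$
The integrand equals $\max_{j\ge0}\log\|(cG)^{(j)}\|$. It has compact support and at worst logarithmic singularities.

**Theorem 3.** *For every $\beta\in\mathbb R$ and $c>1$,*
$$
\ell_1(\beta)\le h(\beta)\le\frac{c+1}{c-1}\,\ell_c(\beta). \tag{16}
$$
*Hence the $k$-ARI is solvable if $\frac{c+1}{c-1}\ell_c(\beta)<k\beta$ for some $\beta>0$ and $c>1$, and only if $\ell_1(\beta)<k\beta$ for some $\beta>0$.*

**Remark 3.** If $A$ is Hurwitz and $\|G\|_\infty<1$, then $\ell_c(\beta)=0$ for small $\beta>0$ and $c$ close to one. Thus the sufficient condition contains the small gain condition. The upper bound cannot be replaced by a constant multiple of $\ell_1$. Indeed, for the scalar system $G(s)=(1+\varepsilon)/(s+1)$ we have $h(0)=\varepsilon$ and $\ell_1(0)=O(\varepsilon^{3/2})$.

### 3.1 Proof of Theorem 1

Replacing $A$ and $A_\Delta$ by $A+\beta I$ and $A_\Delta+\beta I$ reduces statements on $\mathcal L_\beta$ and $f_\beta$ to the case $\beta=0$. We write $S:=S(I)$, and use the identity
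$$
2x^T(Ax+Bu)+|Cx|^2-|u|^2=x^TSx-|u-B^Tx|^2 . \tag{17}
$$
We need four lemmas. The first gives the upper bounds.

**Lemma 1.** *Fix $Q\succ0$. Then (13) holds with $f_\beta(Q)$ in place of $h(\beta)+\varepsilon$, and $h(\beta)\le f_\beta(Q)$.*

**Proof.** We may assume that $Q=I$. Let $X$ and $\Xi$ be the first $n$ and the last $\nu$ rows of $e^{\beta t}\Psi(t)$. Let $U$ be $e^{\beta t}$ times the corresponding matrix of input variations. Then $\dot X=(A+\beta I)X+BU$, and (9) gives
$$
\frac d{dt}(\Xi^T\Pi\,\Xi)\preceq X^TC^TCX-U^TU.
$$
By (17), the matrix $R:=I+X^TX+\Xi^T\Pi\,\Xi$ satisfies $\dot R\preceq X^T(S+2\beta I)X$. Since $R\succeq X^TX$, we have $0\preceq XR^{-1}X^T\preceq I$. Hence (5) gives
$$
\frac d{dt}\log\det R\le\operatorname{tr}\big(XR^{-1}X^T(S+2\beta I)\big)\le2f_\beta(I).
$$
Now $R(0)\preceq(1+\kappa)I$, and $\kappa R\succeq I+e^{2\beta t}\Psi^T\Psi$. The determinant of the last matrix is at least $e^{2j\beta t}\|\Psi^{(j)}\|^2$. This proves the first claim.

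Let $\Delta\in\mathcal L_\beta$ and $0<\theta<1$. By the bounded real lemma, $\theta\Delta\in\mathcal F_\beta$. The first claim and (7) give $\operatorname{ent}(A_{\rm cl}+\beta I)\le f_\beta(Q)$ for the feedback $\theta\Delta$. Letting $\theta\to1$ completes the proof. ∎

The second lemma is the optimality condition for the metric.

**Lemma 2.** *If $Q=I$ is a local minimizer of $f_0$, then there is a real symmetric matrix $Z$ such that*
$$
\begin{gathered}
0\preceq Z\preceq I,\qquad ZS_+=S_+,\qquad ZS_-=0,\\
(A+BB^T)Z=Z(A+C^TC).
\end{gathered}\tag{18}
$$

**Proof.** Let $\mathcal Z$ be the compact convex set of real maximizers in (5), and let $\Gamma(Z):=(A+BB^T)Z-Z(A+C^TC)$. For $E\in\mathbb R^{n\times n}$, differentiation gives
$$
\frac d{dt}\Big|_{t=0}\operatorname{tr}\big(ZS(I+tE)\big)
=2\operatorname{tr}\big(Z(EA-AE+EBB^T-C^TCE)\big)=2\operatorname{tr}(E\,\Gamma(Z)).
$$
The right derivative of a maximum over a compact smooth family is the largest derivative among the maximizers (Danskin, 1967). Hence the right derivative of $f_0(I+tE)$ at $t=0$ is $\max_{Z\in\mathcal Z}\operatorname{tr}(E\,\Gamma(Z))$.

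If the compact convex set $\Gamma(\mathcal Z)$ did not contain zero, separation would give an $E$ for which this derivative is negative. This is impossible, because by the polar decomposition $I$ is also a local minimizer among invertible matrices. ∎

The third lemma is a state-space form of tangential Nevanlinna–Pick interpolation (see Ball et al., 1990). We include a proof, since we need a real solution of a specified order.

**Lemma 3.** *Suppose that all eigenvalues of $M\in\mathbb R^{r\times r}$ are unstable, that $L\in\mathbb R^{\nu\times r}$ has rank $\nu$, and that $Y\in\mathbb R^{q\times r}$ and $U\in\mathbb R^{m\times r}$ satisfy*
$$
M^TL^TL+L^TLM=Y^TY-U^TU. \tag{19}
$$
*Then there is a feedback in $\mathcal L_0\cap\mathcal F_0$ of order $\nu$ such that $LM=A_\Delta L+B_\Delta Y$ and $U=C_\Delta L+D_\Delta Y$.*

**Proof.** We may assume that $m=q$. Otherwise, append zero rows to $Y$ or $U$, and delete the extra inputs or outputs of the feedback at the end. This preserves all the required properties.

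By (19), $|Y\xi|=|U\xi|$ for $\xi\in\ker L$. Thus there is an orthogonal $D$ such that $U-DY$ vanishes on $\ker L$, that is, $U=DY+HL$ for some $H$. Let $N:=LM+H^TDY$. Substitution in (19) gives
$$
L^TN+N^TL=-L^TH^THL .
$$
If $L\xi=0$, then $L^TN\xi=0$, so $N\xi=0$. Hence $N=A_\Delta L$ for some $A_\Delta$, and $A_\Delta+A_\Delta^T=-H^TH$. Set $B_\Delta:=-H^TD$, $C_\Delta:=H$ and $D_\Delta:=D$. Both required identities hold, and
$$
\frac d{dt}|z|^2=-|Hz|^2-2z^TH^TDy=|y|^2-|u|^2 .
$$
This gives (9) with $\Pi=I$, and therefore the gain bound.

It remains to show that $A_\Delta$ is Hurwitz. Suppose that $v^*A_\Delta=pv^*$, with $v\ne0$ and $\operatorname{Re}p\ge0$. Then $2\operatorname{Re}p\,|v|^2=-|Hv|^2$, so $\operatorname{Re}p=0$ and $v^*B_\Delta=0$. It follows that $v^*LM=pv^*L$ with $v^*L\ne0$, contrary to the assumption on $M$. ∎

The last lemma converts $Z$ into a feedback. Extracting a worst-case signal from a dual variable is familiar from Rantzer's (1996) proof of the Kalman–Yakubovich–Popov lemma, where a single frequency suffices. Here one feedback must produce all the unstable modes at once. Its states come from the eigenvalues of $Z$ that lie strictly between zero and one.

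**Lemma 4.** *Suppose that $Z$ satisfies (18). Then there is a feedback in $\mathcal L_0\cap\mathcal F_0$, of order at most $\min\{n-1,\dim\ker S\}$, such that $\operatorname{ent}(A_{\rm cl})=f_0(I)$ and $A_{\rm cl}$ has at most $n$ unstable eigenvalues.*

**Proof.** If $S_+=0$, then $\Delta=0$ works, by Lemma 1. Assume that $S_+\ne0$. Let $F:=A+BB^T$, and let $V$ be the range of $Z$. By (18), $V$ is $F$-invariant and
$$
FZ+ZF^T=Z(A+C^TC+A^T+BB^T)=ZS=S_+ . \tag{20}
$$
Let $Z^\dagger$ be the pseudoinverse of $Z$. Then $ZZ^\dagger$ is the orthogonal projector onto $V$, we have $Z^\dagger S_+=S_+$, and $S_-$ vanishes on $V$. Evaluating the quadratic form (20) at $Z^\dagger x$ gives
$$
2x^TZ^\dagger Fx=x^TS_+x=x^TSx,\qquad x\in V. \tag{21}
$$
Since $Z^\dagger$ is positive definite on $V$, every eigenvalue of $F|_V$ has a nonnegative real part. Multiplying (20) by $Z^\dagger$ and taking traces gives $2\operatorname{tr}(F|_V)=\operatorname{tr}S_+$. Therefore $\operatorname{ent}(F|_V)=f_0(I)>0$.

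Next, subtract (17), with $u=B^Tx$, from (21). This gives
$$
2x^T(Z^\dagger-I)Fx=|Cx|^2-|B^Tx|^2,\qquad x\in V. \tag{22}
$$
The form $Z^\dagger-I$ is positive semidefinite on $V$. Its rank there is the number of eigenvalues of $Z$ in $(0,1)$, which is the rank of $Z(I-Z)$. By (18), $SZ(I-Z)=0$. Hence this rank is at most $\dim\ker S\le n-1$.

Let the columns of $X$ be a basis of the unstable subspace of $F|_V$. Then $FX=XM$, where all eigenvalues of $M$ are unstable and $\operatorname{tr}M=f_0(I)$. Factor $X^T(Z^\dagger-I)X=L^TL$, with $L$ of full row rank. By (22), equation (19) holds with $Y:=CX$ and $U:=B^TX$. The feedback of Lemma 3 has the claimed order and satisfies
$$
A_{\rm cl}\begin{bmatrix}X\\L\end{bmatrix}
=\begin{bmatrix}AX+BU\\ LM\end{bmatrix}
=\begin{bmatrix}X\\L\end{bmatrix}M .
$$
Thus $\operatorname{ent}(A_{\rm cl})\ge\operatorname{tr}M=f_0(I)$. By Lemma 1 equality holds, so $A_{\rm cl}$ has no unstable eigenvalues besides those of $M$. ∎

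**Proof of Theorem 1.** Part (c) follows from (a) and Lemma 1. For (a) and (b), take $\beta=0$.

Suppose first that (1) is minimal. If $f_0(Q)\le a$, then $S(Q)\preceq2aI$. With $P:=Q^2$ and $A_a:=A-aI$, this implies
$$
PA_a+A_a^TP+C^TC\preceq0,\qquad A_aP^{-1}+P^{-1}A_a^T+BB^T\preceq0 .
$$
Integration gives
$$
P\succeq\int_0^1e^{tA_a^T}C^TCe^{tA_a}\,dt\succ0,\qquad
P^{-1}\succeq\int_0^1e^{tA_a}BB^Te^{tA_a^T}\,dt\succ0 .
$$
Hence the sublevel sets of $f_0$ are compact, and a minimizer exists. Change coordinates so that it is $I$. Lemmas 1, 2 and 4 now give (a) and (b).

In general, the Kalman decomposition gives coordinates in which
$$
A=\begin{bmatrix}A_1&*&*\\0&A_2&*\\0&0&A_3\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\B_2\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&C_2&C_3\end{bmatrix},
$$
where $(A_2,B_2,C_2)$ is minimal. Take the extremal feedback of the minimal part, and let $h_2$ be its value. If this part is empty, take $\Delta=0$ and $h_2=0$. The closed-loop spectrum consists of the spectra of $A_1$, of $A_3$, and of the closed loop of the minimal part. Hence there are at most $n$ unstable eigenvalues, and
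$$
\operatorname{ent}(A_{\rm cl})=\operatorname{ent}(A_1)+h_2+\operatorname{ent}(A_3).
$$

Let $T:=\operatorname{diag}(\varepsilon T_1,T_2,\varepsilon^{-1}T_3)$, where $T_2$ is optimal for the minimal part. As $\varepsilon\to0$, $S(T)$ converges to a block diagonal matrix. The middle block contributes $h_2$ to $f_0$. The other two blocks are $T_iA_iT_i^{-1}+(T_iA_iT_i^{-1})^T$, $i=1,3$. Choose $T_i$ to bring $A_i$ to real Jordan form with an arbitrarily small nilpotent part. These blocks then contribute arbitrarily close to $\operatorname{ent}(A_i)$. Thus $\inf f_0\le\operatorname{ent}(A_{\rm cl})$, and Lemma 1 completes the proof. ∎

### 3.2 Proofs of Theorems 2 and 3

We use a form of Bode's sensitivity integral (see Freudenberg and Looze, 1985).

**Lemma 5.** *Let $\Delta\in\mathcal L_0$. For $\zeta\in\mathbb C$, let $A(\zeta)$ be the matrix (10) with $C_\Delta$ and $D_\Delta$ multiplied by $\zeta$. Then*
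$$
\begin{aligned}
\operatorname{ent}(A(\zeta))={}&\operatorname{ent}(A)+\tfrac12\operatorname{Re}(\zeta)\operatorname{tr}(CBD_\Delta)\\
&+\lim_{\Omega\to\infty}\frac1{2\pi}\int_{-\Omega}^{\Omega}\log|\det(I-\zeta G\Delta)(\mathrm i\omega)|\,d\omega ,
\end{aligned}\tag{23}
$$
*uniformly for $\zeta$ in bounded sets. For real $\zeta$ the integral converges absolutely.*

**Proof.** We have $\det(I-\zeta G\Delta)(s)=\det(sI-A(\zeta))/\det(sI-A(0))$. Direct integration gives, uniformly for bounded $p\in\mathbb C$,
$$
\int_{-\Omega}^\Omega\log|\mathrm i\omega-p|\,d\omega=2\Omega\log\Omega-2\Omega+\pi|\operatorname{Re}p|+o(1).
$$
Sum this over the eigenvalues of $A(\zeta)$, and subtract the sum for $A(0)$. Then (23) follows from $|a|/2=\max\{0,a\}-a/2$, together with $\operatorname{ent}(A(0))=\operatorname{ent}(A)$ and $\operatorname{tr}A(\zeta)-\operatorname{tr}A(0)=\zeta\operatorname{tr}(CBD_\Delta)$.

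For real $\zeta$, the squared modulus of the determinant is an even rational function of $\omega$ that tends to one. The integrand is then $O(\omega^{-2})$. ∎

**Proof of Theorem 2.** By (6), $r_k(Q)=\min_\beta(f_\beta(Q)-k\beta)$. Taking the infimum over $Q$ and using (12) gives (14). Since $h\ge0$, the inequality $h(\beta)<k\beta$ forces $\beta>0$. Thus (i) and (ii) are equivalent.

By Lemma 5, applied after the shift by $\beta$, the left-hand side of (15) equals $\operatorname{ent}(A_{\rm cl}+\beta I)$. The supremum in (11) is attained, so (ii) and (iii) are equivalent. ∎

**Proof of Theorem 3.** Take $\beta=0$. For the upper bound we average over the phase of the loop gain, as in Cartan's identity in value distribution theory.

Fix $\Delta\in\mathcal L_0$, and let $\varphi(\zeta):=\operatorname{ent}(A(\zeta))$. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). By (7), $\varphi$ is therefore subharmonic, and it is continuous and nonnegative. The Poisson kernel of the disc $|\zeta|<c$ at the point $1$ is at most $(c+1)/(c-1)$. Hence
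$$
\varphi(1)\le\frac{c+1}{c-1}\cdot\frac1{2\pi}\int_0^{2\pi}\varphi(ce^{\mathrm i\theta})\,d\theta .
$$
Insert (23). The trace term has mean zero. For finite $\Omega$ the two integrals may be interchanged, since the integrand is bounded above by an integrable function of $\omega$. At each $\omega$ that is not a pole, Jensen's formula gives
$$
\begin{aligned}
\frac1{2\pi}\int_0^{2\pi}\log|\det(I-ce^{\mathrm i\theta}G\Delta)|\,d\theta
&=\max_j\log\operatorname{spr}\big((cG\Delta)^{(j)}\big)\\
&\le\max_j\log\|(cG)^{(j)}\|,
\end{aligned}
$$
where $0\le j\le\min\{m,q\}$ and we used $\|\Delta^{(j)}\|\le1$. Letting $\Omega\to\infty$ shows that the mean of $\varphi$ is at most $\ell_c(0)$. This proves the upper bound.

For the lower bound, by (12) it suffices to show that $\ell_1(0)\le f_0(I)$ in arbitrary coordinates. Let $K:=S_+^{1/2}$. Fix $\omega$ such that $R:=(\mathrm i\omega I-A)^{-1}$ exists. For complex vectors $u$ and $v$, set
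$$
x:=R(Bu+Kv),\qquad y:=Cx,\qquad w:=v+Kx .
$$
Then $\operatorname{Re}x^*(Ax+Bu)=-\operatorname{Re}(Kx)^*v$. The complex form of (17) and $S\preceq K^2$ give
$$
|y|^2+|v|^2\le|u|^2+|w|^2 .
$$
Restrict $u$ to the span of the right singular vectors of $G(\mathrm i\omega)$ with singular values above one. Let $\hat y$ be the orthogonal projection of $y$ onto the span of the corresponding left singular vectors. The maps $(u,v)\mapsto(\hat y,v)$ and $(u,v)\mapsto(u,w)$ are square and block triangular, and the first is pointwise no larger in norm than the second. Comparing determinants yields
$$
\prod_i\max\{1,\sigma_i(G(\mathrm i\omega))\}\le|\det(I+KRK)| .
$$
Since $A+A^T\preceq S_+$, we have $\operatorname{ent}(A-S_+)=0$. Lemma 5 for the system $(A,K,K)$ with the constant feedback $-I$ therefore gives
$$
\frac1{2\pi}\int_{\mathbb R}\log|\det(I+KRK)|\,d\omega=\tfrac12\operatorname{tr}S_+-\operatorname{ent}(A).
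$$
The last two displays imply $\ell_1(0)\le f_0(I)$. ∎

### 3.3 Consequences and sharpness

Theorem 1 gives an exact test for $k$-contraction under dynamic feedback when $k\ge n$.

**Corollary 1.** *Fix $\beta>0$ and an integer $k\ge1$. If $h(\beta)<k\beta$, then every closed loop of dimension at least $k$ with a feedback in $\mathcal F_\beta$ is $k$-contractive. If $k\ge n$, the converse also holds.*

**Proof.** The first claim follows from (13). For the converse, append $k$ decoupled states $\dot w=-\beta w$ to the feedback of Theorem 1(b). The result is still in $\mathcal F_\beta$. At most $n\le k$ closed-loop eigenvalues lie to the right of $-\beta$. Hence the $k$ largest real parts add up to $h(\beta)-k\beta$, and $k$-contraction requires this to be negative. ∎

The next result concerns the search for $Q$ and the memoryless case. Part (a) parallels the geodesic convexity used by Kawan, Hafstein and Giesl (2021) for systems without inputs and outputs.

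**Proposition 1.** *(a) For symmetric $E$ and invertible $T$, the function $t\mapsto r_k(e^{tE}T)$ is convex. In particular, every local minimizer of $r_k$ is global.*

*(b) Suppose that $k<n$ and that a minimizer $Q$ of $r_k$ satisfies $\lambda_k(S(Q))>\lambda_{k+1}(S(Q))$. Then there is a real matrix $D$, with $\|D\|\le1$, such that $k$ eigenvalues of $A+BDC$ add up to $\rho_k$. In this case, solvability of the $k$-ARI is necessary and sufficient for $k$-contraction under all memoryless feedbacks with $\|\partial\Phi/\partial y\|\le1$.*

**Proof.** (a) We may take $T=I$. For $\zeta\in\mathbb C$, define $S(e^{\zeta E})$ using conjugate transposes. For a Hermitian projector $Z$,
$$
\operatorname{tr}\big(ZS(e^{\zeta E})\big)=2\operatorname{Re}\operatorname{tr}(Ze^{\zeta E}Ae^{-\zeta E})+\|Ze^{\zeta E}B\|_F^2+\|Ce^{-\zeta E}Z\|_F^2 ,
$$
where $\|\cdot\|_F$ is the Frobenius norm. This is subharmonic in $\zeta$. Its maximum over projectors of rank $k$ is $2r_k(e^{\zeta E})$, which is continuous and hence also subharmonic. Since $e^{\mathrm i\tau E}$ is unitary for real $\tau$, this function depends only on $\operatorname{Re}\zeta$. It is therefore convex. By the polar decomposition, any two metrics are joined by such a curve, up to an orthogonal factor.

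(b) Choose $\beta$ with $\lambda_k(S(Q))>-2\beta>\lambda_{k+1}(S(Q))$. Near $Q$ we have $f_\beta=r_k+k\beta$, so $Q$ is a local minimizer of $f_\beta$. After shifting by $\beta$ and changing coordinates, Lemmas 2 and 4 apply with $\ker S=\{0\}$. The feedback is therefore a constant matrix $D$.

Here $Z$ is the projector of rank $k$ onto the range of $S_+$. By (21), all $k$ eigenvalues of $F|_V$ are unstable, so $M$ is $k\times k$. Undoing the shift gives $k$ eigenvalues of $A+BDC$ with sum $f_\beta(Q)-k\beta=\rho_k$. This proves necessity. Sufficiency is the result of Ofir et al. (2022). ∎

The order bound in Theorem 1(b) is sharp for every $n\ge2$.

**Example 1.** Let $J\in\mathbb R^{n\times n}$ have entries $J_{i+1,i}=2$ and $J_{i,i+1}=-2$, and zeros elsewhere. With $e_i$ the standard basis vectors, take
$$
A=J-e_2e_2^T,\qquad B=e_1-e_2,\qquad C=(e_1+e_2)^T .
$$
Then $S=2e_1e_1^T$, and $Z=\operatorname{diag}(1,\frac13,\dots,\frac13)$ satisfies (18). By Lemmas 1 and 4, $h(0)=1$.

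Suppose that $\Delta\in\mathcal L_0$ attains this value. We may take its realization minimal, of order $\nu$, and choose its coordinates so that (9) holds with $\Pi=I$. Then $d:=|y|^2-|u|^2-\frac d{dt}|z|^2$ is a nonnegative quadratic form in $w=(x,z)$. By (17),
$$
2w^TA_{\rm cl}w=2x_1^2-|u-B^Tx|^2-d(w).
$$
Sum this over an orthonormal basis of the unstable subspace $\mathcal U$ of $A_{\rm cl}$. The left-hand side adds up to $2$, and the terms $2x_1^2$ add up to at most $2$. Hence $(e_1,0)\in\mathcal U$, and on $\mathcal U$ we have $u=B^Tx$ and $d=0$.

The projection of $\mathcal U$ onto the $x$-space is thus invariant under $A+BB^T$ and contains $e_1$. This matrix is tridiagonal with a nonzero subdiagonal, so the projection is $\mathbb R^n$.

By (22) and $d=0$, the form $|z|^2-x^T(Z^{-1}-I)x$ is constant along solutions in $\mathcal U$. These solutions tend to zero as $t\to-\infty$, so the form vanishes on $\mathcal U$. Its second term has rank $n-1$ on $\mathcal U$, and its first has rank at most $\nu$. Therefore $\nu\ge n-1$.

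## 4. An application: volume growth in a network of oscillators

Consider $N$ identical oscillators
$$
\ddot\xi+2\alpha\dot\xi+(\alpha^2+\omega_0^2)\xi=Wu,\qquad y=\xi\in\mathbb R^N, \tag{24}
$$
where $\alpha\in\mathbb R$, $\omega_0>0$, and $W\in\mathbb R^{N\times N}$ contains the coupling weights. The feedback represents nonlinearities and filters in the links. For $a\in\mathbb R$ and $\sigma\ge0$, let $\tau:=\sqrt{a^2+\omega_0^2+\sigma}-a>0$ and
$$
\gamma(a,\sigma):=\begin{cases}\sigma/\tau-2a,&\sigma<\omega_0^2+\tau^2,\\[2pt] \sqrt{\sigma-\omega_0^2}-a,&\sigma\ge\omega_0^2+\tau^2.\end{cases}
$$

**Corollary 2.** *For the network (24) and every $\beta\in\mathbb R$,*
$$
h(\beta)=\sum_{i=1}^N\max\{0,\gamma(\alpha-\beta,\sigma_i(W))\}.
$$
*For $1\le k\le2N$, the $k$-ARI is solvable if and only if this sum is less than $k\beta$ for some $\beta>0$.*

**Proof.** The function $h$ is additive over decoupled systems. Indeed, block diagonal feedbacks in (11) give one inequality, and block diagonal metrics in (12) give the other. Orthogonal changes of $u$ and $y$ preserve $\mathcal L_\beta$. By the singular value decomposition of $W$ and a shift by $\beta$, it suffices to compute $h(0)$ for a single oscillator with transfer function $\sigma/((s+a)^2+\omega_0^2)$, where $a=\alpha-\beta$.

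If $\sigma=0$, then $h(0)=\operatorname{ent}(A)=\max\{0,-2a\}$, as claimed. If $\sigma>0$, then every $p>0$ gives a minimal realization
$$
A=\begin{bmatrix}-a&p\\-\omega_0^2/p&-a\end{bmatrix},\qquad B=\sqrt{\sigma/p}\;e_2,\qquad C=\sqrt{\sigma/p}\;e_1^T .
$$
The eigenvalues of $S$ are $\mu_\pm=\sigma/p-2a\pm(p-\omega_0^2/p)$. Since $\tau$ is the positive root of $p^2+2ap=\omega_0^2+\sigma$, we have $\mu_-=0$ for $p=\tau$ and $\mu_-\le0$ for $p\ge\tau$.

Suppose that $\sigma\ge\omega_0^2+\tau^2$. Taking $p=\sqrt{\sigma-\omega_0^2}\ge\tau$ gives $\mu_+=2\gamma$, so $h(0)\le\max\{0,\gamma\}$. The feedback $\Delta=1$ produces the closed-loop eigenvalue $\gamma$, so equality holds.

Now suppose that $\sigma<\omega_0^2+\tau^2$. Taking $p=\tau$ again gives $\mu_+=2\gamma$ and the same upper bound. Let
$$
\Delta(s)=\frac{s-b}{s+b},\qquad b:=\tau+a-\frac\sigma\tau=\frac{\tau^2+\omega_0^2-\sigma}{2\tau}>0 .
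$$
Then $\Delta\in\mathcal L_0$. The closed-loop polynomial $((s+a)^2+\omega_0^2)(s+b)-\sigma(s-b)$ vanishes at $s=-(\tau+a)$. Its three roots add up to $-2a-b$, so the other two add up to $\gamma$. Hence equality holds in this case too. The last claim follows from Theorem 2. ∎

**Remark 4.** The same argument applies to the network $\dot x=-\alpha x+Wu$, $y=x$, with $\alpha>0$. It gives $h(\beta)=\sum_i\max\{0,\sigma_i(W)-\alpha+\beta\}$. By (6) and (14), the $k$-ARI is solvable exactly when $\sum_{i\le k}\sigma_i(W)<k\alpha$. For a unit gain bound, the condition of Ofir et al. (2022) is $\sum_{i\le k}\sigma_i^2(W)<k\alpha^2$, which implies this one by the Cauchy–Schwarz inequality.

A single oscillator already shows that memory is needed in Theorem 1. Take $\ddot\xi+\xi=u$ and $y=\xi$. Under a memoryless feedback of gain at most one, the Jacobian is
$$
\begin{bmatrix}0&1\\-1+\delta(t)&0\end{bmatrix},\qquad|\delta(t)|\le1 .
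$$
Its trace is zero and its symmetric part has norm at most $1/2$. Thus areas are preserved and lengths grow at a rate of at most $1/2$, even for nonlinear time-varying feedback. Corollary 2 gives $h(0)=1/\sqrt2$. This larger rate is attained by the all-pass filter with $b=1/\sqrt2$, whose closed-loop polynomial is $(s+\sqrt2)(s^2-s/\sqrt2+1)$.

## 5. Conclusion

The Riccati matrix behind the $k$-ARI determines the fastest volume growth that a dynamic feedback of gain at most one can produce. An LTI feedback of order less than that of the plant attains this growth. This gives a frequency-domain characterization of solvability of the $k$-ARI, and explicit tests in terms of the singular values of the transfer function.

The exactness relies on allowing memory and arbitrary coupling between the feedback channels. For memoryless feedback we proved necessity of the $k$-ARI under a spectral gap condition. We have not determined the worst case for general memoryless feedback, or for diagonal feedback as in Hopfield networks.
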